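\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Third- and Fourth-Order Pointwise Asymptotics for Lossless\\
Compression of Mixing Sources with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The description lengths of one-to-one compressors are studied when side information is known to the encoder and the decoder. The source-side information pair is stationary on a finite alphabet, and its strong mixing coefficients and finite-memory approximation errors are assumed to be $O(d^{-12})$. This includes all irreducible and aperiodic Markov pairs, and no separate condition is placed on the side information. A pair is called flat if every source block is conditionally uniform given all the other symbols. For pairs that are not flat, the optimal description length is shown to lie $\frac12\log n+D_n$ bits below the conditional information density, where $D_n$ is bounded in mean and, with probability one, has a finite lower limit and satisfies $\limsup D_n/\log\log n=1$. For flat pairs the whole difference is bounded in mean. Almost surely, no sequence of compressors saves more than $\frac32\log n+(1+o(1))\log\log n$ bits over the information density, and for pairs that are not flat some sequence does save this much infinitely often. For such pairs, these results identify the error term in the second-order theorems of Gavalakis and Kontoyiannis, under weaker mixing assumptions, and show that idealised Lempel-Ziv coding exceeds the optimal length by $\frac12\log n$ bits, up to a term bounded in probability.
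\end{abstract}

\section{Introduction}

A file can often be described much more briefly to someone who already holds a related one \cite{SW}. Practical schemes that exploit such side information have been built from Lempel-Ziv matching \cite{SB,JB} and from context-tree weighting \cite{CKV}. Here we ask how short the description can be, along almost every realisation.

Let $(\Xp,\Yp)=\{(X_n,Y_n)\}$ be a stationary source-side information pair on a finite alphabet, with $\Yp$ known at both ends. Write $\ell_n^*$ for the length of the optimal one-to-one description of $X_1^n$ given $Y_1^n$, and
$$\imath_n=-\log P(X_1^n|Y_1^n)$$
for the conditional information density. Gavalakis and Kontoyiannis \cite[Theorems~2.8 and~2.9]{GK20} proved a central limit theorem (CLT) and a law of the iterated logarithm (LIL) for $\ell^*_n$, with matching lower bounds for all compressors. Their CLT has the form
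\begin{equation}\label{eq:old}
\ell_n^*=H(X_1^n|Y_1^n)+\sqrt n\,W_n+o(\sqrt n),\qquad\mbox{a.s.},
\end{equation}
where $W_n=[\imath_n-H(X_1^n|Y_1^n)]/\sqrt n$ is asymptotically normal. They assume that the strong mixing coefficients of the pair are $O(d^{-336})$, and that both the pair and $\Yp$ itself have finite-memory approximation errors $O(d^{-48})$. The error term in~(\ref{eq:old}) is controlled through the bound $\ell_n^*-\imath_n=o(B_n)$ a.s., valid whenever $B_n/\log n\to\infty$ \cite[Theorem~2.3]{GK20}. Without side information, these results go back to \cite{K97,KV}.

Our main result determines this error term. We work under Assumption~(A) of Section~\ref{s:prelim}, which lowers both exponents to $12$ and drops the condition on $\Yp$. We also single out a degenerate class of \emph{flat} pairs, which in the memoryless case are those for which $X_1$ is conditionally uniform given $Y_1$. Theorem~\ref{t:main} states that, for every pair that satisfies~(A) and is not flat,
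\begin{equation}\label{eq:new}
\ell_n^*=H(X_1^n|Y_1^n)+\sqrt n\,W_n-\tfrac12\log n-D_n,
\end{equation}
where $\sup_n\E|D_n|<\infty$ and, with probability~1,
$$-\infty<\liminf_{n\to\infty}D_n<\infty,\qquad\limsup_{n\to\infty}\frac{D_n}{\log\log n}=1 .$$
For flat pairs satisfying~(A), $\ell_n^*-\imath_n$ is bounded in mean instead.

Section~\ref{s:converse} treats arbitrary compressors. Under~(A), their saving over $\imath_n$ is almost surely at most $\frac32\log n+(1+o(1))\log\log n$. Theorem~\ref{t:sharp} shows that both constants are exact when the pair is not flat. In Section~\ref{s:lz} we show that, for the same pairs, the idealised Lempel-Ziv scheme of \cite{GK20} is not third-order optimal.

The term $-\frac12\log n$ is familiar from criteria that average over realisations. For memoryless sources it appears in the optimal rate at a given excess-rate probability \cite{Str,KV}, also with side information \cite{GK21}, and in the minimal expected length \cite{SV}. The role of conditionally uniform memoryless pairs was noticed, for Slepian-Wolf coding, in \cite{CEK}. For sources with memory, limit theorems for the unconditional information density were obtained by Philipp and Stout \cite{PS} and, under $\beta$-mixing with no finite-memory condition, by Haydn \cite{Hay}. The error terms in those theorems are too large to reveal a logarithmic term. We know of no earlier almost sure expansion of the form~(\ref{eq:new}) for mixing sources, with or without side information.

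The difficulty is that $\ell_n^*$ depends on the \emph{conditional} law of $\imath_n$ given $Y_1^n$, on intervals of bounded length. This law need not be approximately Gaussian, even for Markov chains (Remark~2 in Section~\ref{s:finer}). We compare it with a mixture of Gaussians, and then extract the constant in front of $\log\log n$ without identifying the mixture. The comparison uses conditioning on separating blocks, a device known from the local limit theorem of Dobrushin and Tirozzi for Gibbs fields \cite{DT}, and the classical band-limited test functions \cite{Bre}. The technical estimates are proved in the two appendices.

\section{Pointwise Asymptotics}

\subsection{Preliminaries}\label{s:prelim}

Let $Z_n=(X_n,Y_n)$, $n\in\mathbb Z$, be stationary with values in a finite alphabet $\mathcal X\times\mathcal Y$. We write $Z_i^j=(Z_i,\ldots,Z_j)$, and $Z_B=(Z_j)_{j\in B}$ for $B\subset\mathbb Z$. The entropy rate of the pair is $H(\Xp,\Yp)$ and the conditional entropy rate is $h=H(\Xp|\Yp)$. We use $\log$ for base~2 and $\ln$ for base~$e$. Positive constants $c,C$ depend only on the law of the pair and may change from line to line.

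A \emph{compressor} of blocklength $n$ is a family of injective maps $f_n(\cdot|y_1^n):\mathcal X^n\to\{0,1\}^*$, and $\ell(\cdot)$ denotes the length of a binary string. For any real $x$, fewer than $2^{x+1}$ binary strings have length at most $x$. The \emph{optimal compressor} $f_n^*$ gives the $N$th most likely string under $P(\cdot|y_1^n)$ a codeword of length $\lfloor\log N\rfloor$. Thus $\ell_n^*=\ell(f_n^*(X_1^n|Y_1^n))\le\imath_n$.

\begin{definition}[Mixing coefficients]
For $d\ge1$, let
\begin{align*}
\alpha(d)&=\sup\big\{|\PP(A\cap B)-\PP(A)\PP(B)|\;;\;A\in\sigma(Z_{-\infty}^0),\ B\in\sigma(Z_d^\infty)\big\},\\
\bar\gamma(d)&=\E\big|\log P(Z_0|Z_{-\infty}^{-1})-\log P(Z_0|Z_{-d}^{-1})\big|.
\end{align*}
\end{definition}

\noindent{\bf Assumption (A).} The pair $(\Xp,\Yp)$ is stationary and $\alpha(d)+\bar\gamma(d)=O(d^{-12})$.

\medskip

Such a pair is ergodic. Since $\bar\gamma(d)$ is at most $|\mathcal X||\mathcal Y|$ times the coefficient $\gamma^{(\Xp,\Yp)}(d)$ of \cite{GK20}, Assumption~(M) of that paper implies~(A). Every stationary, irreducible and aperiodic Markov pair of finite order satisfies~(A), even if some transitions are forbidden and $\Yp$ is not Markov.

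For a finite set $B\subset\mathbb Z$, let $\cO_B$ be the $\sigma$-algebra generated by all of $\Yp$ and by $\{X_j\,;\,j\notin B\}$. Put
$$p_B=\PP(X_B=\cdot\,|\cO_B),\qquad \jmath_B=-\log p_B(X_B).$$
The subscript $n$ stands for $B=\{1,\ldots,n\}$.

\begin{definition}[Flat pairs]
The pair $(\Xp,\Yp)$ is \emph{flat} if, for every $n$, the random distribution $p_n$ is almost surely uniform on its support.
\end{definition}

\subsection{The conditional information density}

Let $\xi(U;V)=\log[P(U,V)/(P(U)P(V))]$. For a finite interval $B$, put
$$S_B=-\log P(Z_B)-|B|\,H(\Xp,\Yp),$$
with $S_0=0$. Note that \emph{$\imath_n-S_n$ is a function of $Y_1^n$}. This allows us to work with $S_n$ and to avoid assumptions on $\Yp$. The next two results are proved in Appendix~\ref{a:moments}.

\begin{lemma}\label{l:basic}
Under assumption {\rm(A)}:
\begin{enumerate}
\item[$(i)$] $\|\xi(Z_A;Z_B)\|_9+\|\xi(Y_A;Y_B)\|_9\le C$ for all adjacent finite intervals $A,B$. In particular, $I(Z_{-\infty}^0;Z_1^\infty)<\infty$.
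\item[$(ii)$] $\|\imath_n-\jmath_n\|_9\le C$.
\item[$(iii)$] $\|S_n\|_9\le C\sqrt n$, and there is $\kappa>0$ such that, for each $\epsilon\in(0,1]$,
$$\max_{(1-\epsilon)N\le n\le N}|S_N-S_n|\le\kappa\sqrt{\epsilon N\ln\ln N},\qquad\mbox{eventually a.s.}$$
\end{enumerate}
\end{lemma}

\begin{theorem}[CLT and LIL for the conditional information density]\label{t:clt}
Under assumption {\rm(A)}, $H(X_1^n|Y_1^n)=nh+O(1)$, and $\sigma^2=\lim_n\Var(\imath_n)/n$ exists and is finite. Moreover, $W_n\to N(0,\sigma^2)$ in distribution, and the upper and lower limits of $W_n/\sqrt{2\ln\ln n}$ are a.s.\ $\sigma$ and $-\sigma$. If the pair is not flat, then $\sigma>0$ and $h>0$.
\end{theorem}

Let $\mu_n$ be the conditional law of $\imath_n$ given $Y_1^n$. Our main tool, proved in Appendix~\ref{a:local}, describes $\mu_n$ on a bounded scale.

\begin{theorem}[Conditional local bounds]\label{t:local}
Suppose $(\Xp,\Yp)$ satisfies {\rm(A)} and is not flat. There is $\lambda>0$ and, for all large $n$, there are an event $\Omega_n\in\sigma(Y_1^n)$ and a function $G_n:\mathbb R\to(0,C]$ determined by $Y_1^n$, such that $\PP(\Omega_n^c)=O(n^{-1.02})$ and:
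\begin{enumerate}
\item[$(i)$] On $\Omega_n$, for all $x$,
$$cG_n(x)-Cn^{-1/30}\le\sqrt n\,\mu_n([x-\lambda,x+\lambda])\le CG_n(x)+Cn^{-1/30}.$$
\item[$(ii)$] For all $x,x'$ and $\theta\in(0,1)$, we have $|G_n(x)-G_n(x')|\le C|x-x'|/\sqrt n$ and
\begin{equation}\label{eq:harnack}
G_n(x')\le C\,G_n(x)^{1-\theta}\exp\Big(\frac{C(x-x')^2}{\theta n}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

We call $[x-\lambda,x+\lambda]$ the \emph{window} at $x$.

\subsection{Arbitrary compressors}\label{s:converse}

For a sequence of compressors $\{f_n\}$, define the \emph{saving} $\Delta_n=\imath_n-\ell(f_n(X_1^n|Y_1^n))$. The following converse refines the counting argument of \cite{KV} by counting only the lengths that are likely to occur.

\begin{theorem}\label{t:converse}
Under assumption {\rm(A)}, for any sequence of compressors:
\begin{enumerate}
\item[$(a)$] $\displaystyle\limsup_{n\to\infty}\frac{\Delta_n-\frac32\log n}{\log\log n}\le1$, a.s.
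\item[$(b)$] $\sup_n\E(\Delta_n-\frac12\log n)^+<\infty$, and $\liminf_n(\Delta_n-\frac12\log n)<\infty$, a.s.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r\ge1$ and condition on $Y_1^n$. On $\{|S_n|\le r\}$, the integer $\lfloor\imath_n\rfloor$ takes at most $2r+2$ values. At most $2^{u+2-s}$ strings have $\lfloor\imath_n\rfloor=u$ and $\Delta_n\ge s$, and each has conditional probability at most $2^{-u}$. Therefore,
\begin{equation}\label{eq:count}
\PP(\Delta_n\ge s,\ |S_n|\le r)\le16\,r\,2^{-s}.
\end{equation}
With $r=\kappa\sqrt{n\ln\ln n}$ and $s=\frac32\log n+(1+\epsilon)\log\log n$, this is summable in $n$. The Borel-Cantelli lemma and Lemma~\ref{l:basic}$(iii)$ give~$(a)$.

For $v\ge0$, take $s=\frac12\log n+v$ and $r=2^{v/2}\sqrt n$. By~(\ref{eq:count}) and Chebyshev's inequality, $\PP(\Delta_n-\frac12\log n\ge v)\le C2^{-v/2}$. Integrating over $v$ and applying Fatou's lemma gives~$(b)$.
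\end{proof}

\subsection{Finer asymptotics}\label{s:finer}

We come to the main result. Define $D_n$ by~(\ref{eq:new}), that is, $D_n=\imath_n-\frac12\log n-\ell_n^*$.

\begin{theorem}[Third- and fourth-order terms]\label{t:main}
Suppose $(\Xp,\Yp)$ satisfies assumption {\rm(A)}.
\begin{enumerate}
\item[$(a)$] If the pair is not flat, then $\sup_n\E|D_n|<\infty$ and, for some constant $C$, almost surely,
$$-C\le\liminf_{n\to\infty}D_n<\infty,\qquad\limsup_{n\to\infty}\frac{D_n}{\log\log n}=1.$$
\item[$(b)$] If the pair is flat, then $\sup_n\E|\imath_n-\ell_n^*|<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with~$(b)$. For a flat pair, $\jmath_n$ is $\cO_n$-measurable and every string in the support of $p_n$ has mass $2^{-\jmath_n}$. Counting codewords gives $\PP(\ell_n^*\le\jmath_n-s\,|\,\cO_n)\le2^{1-s}$. Since
$$0\le\imath_n-\ell_n^*\le|\imath_n-\jmath_n|+(\jmath_n-\ell_n^*)^+,$$
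the claim follows from Lemma~\ref{l:basic}$(ii)$.

Now suppose the pair is not flat. By the Borel-Cantelli lemma, $\Omega_n$ occurs eventually a.s.

\medskip
\noindent\emph{Step 1: Reduction to $G_n$.}
As in \cite[Theorem~3.3]{GK21}, the rank of $X_1^n$ in the list ordered by $P(\cdot|Y_1^n)$ lies between
$$\int_{u<\imath_n}2^u\,\mu_n(du)\qquad\mbox{and}\qquad\int_{u\le\imath_n}2^u\,\mu_n(du).$$
Bound the first integral below using the window at $\imath_n-2\lambda$. Bound the second above using the windows at $\imath_n-2j\lambda$, $j\ge0$, on which $2^u\le2^{\imath_n-(2j-1)\lambda}$. Theorem~\ref{t:local}$(i)$ and the Lipschitz bound on $G_n$ give
\begin{equation}\label{eq:key}
cG_n(\imath_n)-Cn^{-1/30}\le2^{-D_n}\le CG_n(\imath_n)+Cn^{-1/30},\qquad\mbox{on }\Omega_n.
\end{equation}
In particular, $D_n\ge-C$ on $\Omega_n$. Since always $D_n\ge-\frac12\log n$, the means $\E D_n^-$ are bounded. Together with Theorem~\ref{t:converse}$(b)$, this proves everything except the value of the upper limit.

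\medskip
\noindent\emph{Step 2: The upper limit is at most $1$.}
For any event $F$ and $u>0$,
\begin{equation}\label{eq:stop}
\PP\Big(F\cap\big\{\inf_n\PP(F|Y_1^n)<u\big\}\Big)\le u.
\end{equation}
Indeed, if $T$ is the first $n$ with $\PP(F|Y_1^n)<u$, then $\PP(F\cap\{T=n\})\le u\,\PP(T=n)$.

Fix $\epsilon\in(0,\frac12)$. For large $j$, let $N_j=\lceil(1+\epsilon)^j\rceil$ and $r_j=\kappa\sqrt{\epsilon N_j\ln\ln N_j}$. For integers $|l|\le1+\epsilon^{-1/2}$, let
$$F_{j,l}=\big\{(l-1)r_j\le S_n\le(l+2)r_j\ \mbox{ for all }N_{j-1}<n\le N_j\big\}.$$
By Lemma~\ref{l:basic}$(iii)$, applied with $\epsilon$ and with $1$, almost surely one of these events occurs for every large $j$. By~(\ref{eq:stop}) and the Borel-Cantelli lemma, for large $j$ any $F_{j,l}$ that occurs satisfies $\PP(F_{j,l}|Y_1^n)\ge j^{-1-\epsilon}$ for all $n$.

Let $N_{j-1}<n\le N_j$. Since $\imath_n-S_n$ is a function of $Y_1^n$, it follows that $\imath_n$ lies in an interval of length $3r_j$ whose $\mu_n$-mass is at least $j^{-1-\epsilon}$. Cover this interval by at most $Cr_j$ windows centred in it. One of them, at $x'$ say, has mass at least $cj^{-1-\epsilon}/r_j$. As $j$ is of order $\ln n$, Theorem~\ref{t:local}$(i)$ gives $G_n(x')\ge(\ln n)^{-1-2\epsilon}$ for large $n$. Also $(x'-\imath_n)^2\le C\epsilon n\ln\ln n$. Hence~(\ref{eq:harnack}), with $\theta=\sqrt\epsilon$, yields
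$$G_n(\imath_n)^{1-\sqrt\epsilon}\ge c\,(\ln n)^{-1-2\epsilon-C\sqrt\epsilon},\qquad\mbox{eventually a.s.},$$
where $C$ does not depend on $\epsilon$. Substituting in~(\ref{eq:key}) and letting $\epsilon\downarrow0$ shows that the upper limit is at most~$1$.

\medskip
\noindent\emph{Step 3: The upper limit is at least $1$.}
We show that $\imath_n$ falls infinitely often in the far upper tail of $\mu_n$. Fix $\epsilon\in(0,1)$ and let $n_j=2^{\lceil j^{1+\epsilon}\rceil}$. For large $j$, write $n=n_j$ and $m=n_{j-1}$. The ratio $m/n$ decays faster than any power of $j$. Put $T_j=S_{(3m,n]}$. Then $S_n-T_j=S_{3m}-\xi(Z_1^{3m};Z_{3m+1}^n)$ has $L^2$ norm $O(\sqrt m)$, so the event $A_j=\{|S_n-T_j|>\sqrt n\}$ has probability $O(j^{-3})$. By Markov's inequality and the Borel-Cantelli lemma,
\begin{equation}\label{eq:Aj}
A_j\mbox{ fails and }\PP(A_j|Y_1^n)\le1/j,\qquad\mbox{eventually a.s.}
\end{equation}

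Let $q_j$ be the largest $q$ with $\PP(T_j\ge q\,|\,Y_{2m+1}^n)\ge1/j$. Breaking the tie at $q_j$ with a fresh uniform random variable, independent of everything else, we obtain an event $E_j$ such that
$$\{T_j>q_j\}\subset E_j\subset\{T_j\ge q_j\},\qquad\PP(E_j|Y_{2m+1}^n)=1/j.$$
Apart from that variable, $E_j$ depends only on $Y_{2m+1}^n$ and $X_{3m+1}^n$, while the earlier events depend only on $Z_1^m$. Integrating out the auxiliary variables and using strong mixing,
$$\PP\Big(\bigcap_{j\ge J}E_j^c\Big)\le\prod_{j\ge J}\Big(1-\frac1j\Big)+C\sum_{j\ge J}\alpha(n_{j-1}).$$
The product is zero and the sum vanishes as $J\to\infty$. So $E_j$ occurs infinitely often a.s.

Next we check that $E_j$ stays rare when all of $Y_1^n$ is revealed. Let $\pi_j=\PP(E_j|Y_1^n)$. The binary relative entropy satisfies $d(\pi\|p)\ge\pi\log(\pi/(ep))$, which is at least $\pi$ when $\pi>8p$. Hence,
\begin{align*}
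\PP(E_j\cap\{\pi_j>8/j\})&=\E[\pi_j\,;\,\pi_j>8/j]\le\E\,d(\pi_j\|1/j)=I(\mathbf 1_{E_j};Y_1^{2m}|Y_{2m+1}^n)\\
&\le I(Z_{3m+1}^n;Y_1^{2m}|Y_{2m+1}^{n})\le I(Z_{3m+1}^\infty;Y_1^{2m}|Y_{2m+1}^{3m})=\chi(3m)-\chi(m),
\end{align*}
by data processing, the chain rule and stationarity, where $\chi(m)=I(Z_1^\infty;Y_{-m+1}^0)$. The function $\chi$ is nondecreasing, and it is bounded by Lemma~\ref{l:basic}$(i)$. Since $3n_{j-1}\le n_j$, these probabilities are summable.

Thus, almost surely, there are infinitely many $j$ for which $E_j$ and $\Omega_n$ occur, $\pi_j\le8/j$, and~(\ref{eq:Aj}) holds. For such $j$ the observed value of $S_n$ is at least $q_j-\sqrt n$, so
$$\mu_n\big((\imath_n+2\sqrt n,\infty)\big)\le\PP(S_n>q_j+\sqrt n\,|\,Y_1^n)\le\pi_j+\PP(A_j|Y_1^n)\le9/j.$$
The interval $(\imath_n+2\sqrt n,\imath_n+3\sqrt n)$ contains at least $c\sqrt n$ disjoint windows. By Theorem~\ref{t:local}$(i)$, the centre $x$ of one of them has $G_n(x)\le C/j$. Now~(\ref{eq:harnack}), with $\theta=\epsilon$, gives $G_n(\imath_n)\le C_\epsilon j^{-1+\epsilon}$. By~(\ref{eq:key}), $D_{n_j}\ge(1-\epsilon)\log j-O(1)$ for infinitely many $j$. Since $\log\log n_j\sim(1+\epsilon)\log j$, letting $\epsilon\downarrow0$ completes the proof.
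\end{proof}

For pairs that are not flat, the optimal compressors therefore show that Theorem~\ref{t:converse}$(b)$ cannot be improved. Part~$(a)$ is also exact, although it is attained by different compressors.

\begin{theorem}\label{t:sharp}
Suppose $(\Xp,\Yp)$ satisfies {\rm(A)} and is not flat. There is a deterministic sequence of compressors, never more than one bit longer than $f_n^*$, for which equality holds a.s.\ in Theorem~{\rm\ref{t:converse}}$(a)$.
\end{theorem}

\begin{proof}
For $n\ge2$, let $w_n$ be a binary word of length $k_n=\lceil\log n+\log\log n\rceil$. If the optimal codeword has the form $w_nv$, let $f_n$ output $0v$. Otherwise let it output $1$ followed by the optimal codeword. This map is injective.

Choose the $w_n$ independently and uniformly at random. As $\ell_n^*/n\to h>0$ a.s., eventually $\ell_n^*\ge k_n$. Given the realisation of the pair, the first case then occurs independently for different $n$, with probability $2^{-k_n}$. Since $\sum_n2^{-k_n}=\infty$, it occurs infinitely often a.s. By Fubini's theorem, the same is true for some fixed choice of $\{w_n\}$. At those times,
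$$\Delta_n=\tfrac12\log n+D_n+k_n-1\ge\tfrac32\log n+\log\log n-C$$
eventually, by Theorem~\ref{t:main}$(a)$.
\end{proof}

Combining Theorems~\ref{t:clt}, \ref{t:converse} and~\ref{t:main} with $\ell_n^*\le\imath_n$ gives the following.

\begin{corollary}[Codelengths]
Under assumption {\rm(A)}, every sequence of compressors satisfies
$$\ell(f_n(X_1^n|Y_1^n))\ge nh+\sqrt n\,W_n-\tfrac32\log n-(1+o(1))\log\log n,\qquad\mbox{a.s.},$$
and the CLT and LIL for codelengths of \cite{GK20} remain valid. Moreover, $\E\ell_n^*=nh+O(1)$ if the pair is flat, and $\E\ell_n^*=nh-\frac12\log n+O(1)$ if it is not.
\end{corollary}

\noindent{\bf Remarks.}
\begin{enumerate}
\item A memoryless pair is flat exactly when $P(\cdot|y)$ is uniform on its support for each $y$ of positive probability. For a first-order Markov pair with transition matrix $K$, the mass $p_n(x_1^n)$ is proportional to $\prod_{j=0}^nK(z_j,z_{j+1})$. So the pair is flat exactly when any two allowed paths with the same end states and the same $Y$-labels have the same probability.

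\item Flatness cannot be read off from the conditional variance of $\imath_n$ given $Y_1^n$. Let $U_j,U_j'$ be independent fair bits, $X_j=(U_j,U_jU_j')$ and $Y_j=U_j\oplus U_{j-1}$. The pair is an irreducible and aperiodic Markov chain, and $\Yp$ is memoryless. Here $\imath_n=1+\sum_{j\le n}U_j$, and $Y_1^n$ determines $U_1^n$ up to complementation. So $\mu_n$ has at most two atoms and $\E\,\Var(\imath_n|Y_1^n)=n/4$. Yet the pair is flat, because $\cO_n$ determines $U_1^n$. Appending an independent biased bit to each $X_j$ gives a pair that is not flat. For that pair, $\mu_n$ is an equal mixture of two translates of a scaled binomial law, typically a distance of order $\sqrt n$ apart.

\item Suppose the pair satisfies~(A) and is not flat. Step~1 and codeword counting give, uniformly in $x$,
$$\PP(\imath_n>x+\tfrac12\log n)-\frac2{\sqrt n}\le\PP(\ell_n^*>x)\le\PP(\imath_n>x+\tfrac12\log n-C)+\frac Cn.$$
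If the pair and $\Yp$ are both irreducible and aperiodic Markov chains, then $\imath_n$ obeys a Berry-Esseen bound of order $n^{-1/2}$ \cite[Theorem~6.1]{GK21}. In that case the least length exceeded with probability at most $\epsilon\in(0,1)$ is $nh+\sigma\sqrt n\,\Phi^{-1}(1-\epsilon)-\frac12\log n+O(1)$, where $\Phi$ is the standard normal distribution function.

\item The exponent $12$ has not been optimised. For flat pairs, we do not determine the exact almost sure order of $\imath_n-\ell_n^*$.
\end{enumerate}

\section{Idealised LZ Compression with Side Information}\label{s:lz}

In the scheme of \cite{GK20}, the encoder and decoder also share the infinite past. Let $0<r_1<r_2<\cdots$ be the shifts $r$ for which $Y_{1-r}^{n-r}=Y_1^n$, and let $\Xi_j=X_{1-r_j}^{n-r_j}$. The encoder sends the conditional recurrence time
$$\cR_n=\min\{j\ge1\;;\;\Xi_j=X_1^n\},$$
at an ideal cost of $\log\cR_n$ bits. Under their assumptions, Gavalakis and Kontoyiannis show that this is second-order optimal. We now compute the third-order term. Finer results on recurrence times without side information can be found in \cite{Wyn}.

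\begin{theorem}
Suppose $(\Xp,\Yp)$ satisfies {\rm(A)} and $h>0$. Then $\log\cR_n-\imath_n$ is bounded in probability. Consequently, $\log\cR_n-\ell_n^*$ is bounded in probability if the pair is flat, and $\log\cR_n-\ell_n^*-\frac12\log n$ is bounded in probability if it is not.
\end{theorem}

\begin{proof}
The conditional Kac theorem \cite{JB} states that $\E[\cR_n|X_1^n,Y_1^n]=2^{\imath_n}$. Hence $\PP(\log\cR_n>\imath_n+s)\le2^{-s}$.

For the other direction, condition on $Y_1^n=y$. The first-return map to $\{Y_1^n=y\}$ preserves the conditional law, so each $\Xi_j$ has distribution $P(\cdot|y)$. Let $\mathcal L$ be the set of words $\Xi_j$ with $r_j\ge n$ and $j\le2^{-2s}/P(\Xi_j|y)$. Then,
$$\E\Big[\sum_{x\in\mathcal L}P(x|y)\,\Big|\,Y_1^n=y\Big]\le\sum_x\frac{2^{-2s}}{P(x|y)}\,P(x|y)^2=2^{-2s}.$$
Let $\mathcal L'$ consist of the periodic continuations of length $n$ of the words $X_{1-r}^0$, $1\le r<n$. Both sets are $\cO_n$-measurable, and $\log\cR_n\le\imath_n-2s$ implies $X_1^n\in\mathcal L\cup\mathcal L'$. When $\imath_n-\jmath_n\le s$ we have $p_n(X_1^n)\le2^sP(X_1^n|Y_1^n)$. Conditioning on $\cO_n$ therefore gives
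$$\PP(\log\cR_n\le\imath_n-2s)\le\PP(\imath_n-\jmath_n>s)+2^{-s}+\PP(\imath_n<2\log n)+\frac{2^s}n.$$
The first term is at most $C/s$ by Lemma~\ref{l:basic}$(ii)$, and the last two vanish as $n\to\infty$. The remaining claims follow from Theorem~\ref{t:main}.
\end{proof}

\appendix

\section{Moment Bounds and Limit Theorems}\label{a:moments}

Let $\cF_k=\sigma(Z_{-\infty}^k)$. We use three standard facts. First, if $\E2^V\le C$, then all moments of $V^+$ are bounded. This applies to $V=-\xi(U;U')$, and to $V=-\log P(Z_0|\mathcal A)$ for any $\sigma$-algebra $\mathcal A$. Second, by H\"older's inequality,
\begin{equation}\label{eq:interp}
\|V\|_9\le\|V\|_1^{1/10}\|V\|_{81}^{9/10}.
\end{equation}
Third, Davydov's inequality \cite{Dav} gives, for a centred function $V$ of $Z_d^\infty$,
\begin{equation}\label{eq:dav}
\|\E[V|\cF_0]\|_p\le C\alpha(d)^{1/p-1/q}\|V\|_q,\qquad1\le p<q\le\infty.
\end{equation}

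\begin{proof}[Proof of Lemma~\ref{l:basic}]
Put $u_{j,d}=\log P(Z_j|Z_{j-d}^{j-1})$ for $0\le d\le\infty$. These variables have uniformly bounded moments of every order. By~(\ref{eq:interp}), $\|u_{j,d}-u_{j,\infty}\|_9=O(d^{-6/5})$, which is summable in $d$.

$(i)$ For $A=(-a,0]$ and $B=(0,b]$,
$$\xi(Z_A;Z_B)=\sum_{j=1}^b(u_{j,j-1+a}-u_{j,j-1}),$$
which is bounded in $L^9$. Direct summation shows that $\E\,2^{\xi(Y_A;Y_B)-\xi(Z_A;Z_B)}\le1$. This controls the positive part of $\xi(Y_A;Y_B)$, and the first fact above controls its negative part.

$(ii)$ Let $B=\{1,\ldots,n\}$, let $A,A'$ be finite intervals adjacent to $B$ on the left and right, and put $U=(Z_A,Z_{A'})$. Then,
$$V:=\log\frac{P(X_B|Y_B,U)}{P(X_B|Y_B)}=\xi(Z_A;Z_B)+\xi(Z_{A\cup B};Z_{A'})-\xi(Z_A;Z_{A'})-\xi(Y_B;U).$$
The first two terms are bounded in $L^9$ by~$(i)$. The last two contribute to $V^+$ only through the negative parts of $\xi$. Also $\E2^{-V}\le1$. Hence $\|V\|_9\le C$. As $A$ and $A'$ grow, $V\to\imath_n-\jmath_n$ a.s.\ by martingale convergence, and Fatou's lemma applies.

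$(iii)$ We use Gordin's decomposition \cite{Gor}. Let $\eta_j=-u_{j,\infty}-H(\Xp,\Yp)$, so that $S_n-\sum_{j=1}^n\eta_j$ is bounded in $L^9$. With $d=\lfloor j/2\rfloor$, applying~(\ref{eq:dav}) to $u_{j,d}-\E u_{j,d}$ gives
$$\|\E[\eta_j|\cF_0]\|_1\le2\bar\gamma(d)+C\alpha(d)^{11/12}=O(j^{-11}).$$
By~(\ref{eq:interp}), the series $\rho_k=\sum_{j>k}\E[\eta_j|\cF_k]$ converges in $L^9$. So $\zeta_k=\eta_k+\rho_k-\rho_{k-1}$ is a stationary ergodic martingale difference sequence in $L^9$, and $S_n-\sum_{k=1}^n\zeta_k$ is bounded in $L^9$. This difference is $o(\sqrt n)$ a.s., by the Borel-Cantelli lemma. Burkholder's inequality gives $\|S_n\|_9\le C\sqrt n$.

If $\E\zeta_1^2=0$, the last claim is now clear. Otherwise we use the functional LIL for stationary ergodic martingale differences \cite{HS}. It states that the interpolated paths $t\mapsto\sum_{k\le Nt}\zeta_k/\sqrt{2\E\zeta_1^2\,N\ln\ln N}$ are a.s.\ relatively compact in $C[0,1]$, with limit set $\{f\,;\,f(0)=0,\ \int_0^1(f')^2\le1\}$. Every such $f$ has $|f(1)-f(t)|\le\sqrt{1-t}$, so any $\kappa>\sqrt{2\E\zeta_1^2}$ will do.
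\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
Let
$$\Sigma_n=\sum_{j=1}^n\big[\log P(Y_j|Y_{-\infty}^{j-1})-u_{j,\infty}-h\big].$$
The summands are stationary, ergodic, centred, adapted to $\{\cF_j\}$ and square integrable. Letting $A$ grow in Lemma~\ref{l:basic}$(i)$ gives $\|\imath_n-nh-\Sigma_n\|_9\le C$. So $H(X_1^n|Y_1^n)=nh+O(1)$, and it suffices to prove the limit theorems for $\Sigma_n$.

Take $d=\lceil n^{1/4}\rceil$. Then $\|\Sigma_d\|_2\le Cd$. Also, $\Sigma_n-\Sigma_d$ is within $O(1)$ in $L^2$ of the centred version of $-\log P(X_{d+1}^n|Y_{d+1}^n)$, whose $L^6$ norm is $O(n)$. By~(\ref{eq:dav}),
$$\|\E[\Sigma_n|\cF_0]\|_2\le Cd+Cn\,\alpha(d)^{1/3}=O(n^{1/4}).$$
Thus $\sum_nn^{-3/2}(\log n)^{3/2}\|\E[\Sigma_n|\cF_0]\|_2<\infty$. Under this condition, by \cite{MW,ZW}, $\Sigma_n$ is the sum of a martingale with stationary ergodic square-integrable increments and a remainder that is $o(\sqrt n)$ in $L^2$ and $o(\sqrt{n\ln\ln n})$ a.s. The existence of $\sigma^2$, the CLT and the LIL follow from their martingale versions.

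If the pair is not flat, Lemma~\ref{l:linear} below gives $\E(\jmath_n-nh)^2\ge\E\,\Var(\jmath_n|\cO_n)\ge cn$ for large $n$. So $\sigma>0$, by Lemma~\ref{l:basic}$(ii)$. Since $\imath_n\ge0$, the lower LIL then forces $h>0$.
\end{proof}

\section{Conditional Local Bounds}\label{a:local}

We assume~(A) throughout. For a distribution $p$ on a finite set, let
$$\Psi_t(p)=\sum_xp(x)e^{-\ii t\log p(x)}.$$
This is multiplicative over product distributions. For $|t|\le1$, the derivative of $z\mapsto ze^{-\ii t\log z}$ has modulus at most $2$, so
\begin{equation}\label{eq:lip}
|\Psi_t(p)-\Psi_t(q)|\le2\|p-q\|_1.
\end{equation}
Write $\psi_B(t)=\Psi_t(p_B)=\E[e^{\ii t\jmath_B}|\cO_B]$.

For an interval $B$, let $m_B$, $v_B$ and $\Gamma_B$ be the mean, variance and third absolute central moment of $\jmath_B$ given $\cO_B$. By Lemma~\ref{l:basic}$(ii)$, $\jmath_B$ differs from $S_B$ by an $\cO_B$-measurable variable plus a variable bounded in $L^9$. Hence $\|\jmath_B-m_B\|_9\le C\sqrt{|B|}$, and
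\begin{equation}\label{eq:mom}
\|v_B\|_{9/2}\le C|B|,\qquad\|\Gamma_B\|_3\le C|B|^{3/2}.
\end{equation}
Taylor's theorem, together with $v_B^{3/2}\le\Gamma_B$, gives
\begin{equation}\label{eq:taylor}
\big|\psi_B(t)-e^{\ii tm_B-t^2v_B/2}\big|\le|t|^3\Gamma_B,\qquad|\psi_B(t)|\ge1-t^2v_B/2.
\end{equation}

\begin{lemma}[Decoupling]\label{l:dec}
Let $B_1,\ldots,B_k$ be finite intervals with union $J$. Let $\widetilde B_l$ be $B_l$ extended by $g\ge1$ sites on each side, and suppose the $\widetilde B_l$ are at mutual distance at least $g$. Let $K\subset\mathbb Z$ contain all the $\widetilde B_l$, and put $\cG=\sigma(Y_K,X_{K\setminus J})$. Then, for $|t|\le1$,
\begin{align}
\E\Big|\Psi_t\big(\PP(X_J=\cdot\,|\cG)\big)-\prod_l\psi_{B_l}(t)\Big|&\le Ckg^{-11},\label{eq:dec1}\\
\E\prod_l|\psi_{B_l}(t)|&\le\prod_l\E|\psi_{B_l}(t)|+Ckg^{-11}.\label{eq:dec2}
\end{align}
\end{lemma}

\begin{proof}
Consider one interval $B$, with extension $\widetilde B=B^-\cup B\cup B^+$. Let $\mathcal H=\sigma(Y_{\widetilde B},X_{B^-},X_{B^+})$ and $q_B=\PP(X_B=\cdot\,|\mathcal H)$. We first show that, for every $\sigma$-algebra $\mathcal A$ with $\mathcal H\subset\mathcal A\subset\cO_B$,
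\begin{equation}\label{eq:tv}
\E\|\PP(X_B=\cdot\,|\mathcal A)-q_B\|_1\le Cg^{-11}.
\end{equation}
Let $A,A'$ be finite intervals adjacent to $\widetilde B$ on the left and right. On $A\cup\widetilde B\cup A'$, compare the true law $P$ with
$$Q(z)=P(z_{\widetilde B})\,P(z_A|z_{B^-})\,P(z_{A'}|z_{B^+}).$$
Under $Q$, the law of $X_B$ given all the other coordinates is $q_B$. Moreover,
$$\log\frac PQ=\log\frac{P(Z_{B\cup B^+}|Z_{A\cup B^-})}{P(Z_{B\cup B^+}|Z_{B^-})}+\log\frac{P(Z_{A'}|Z_{A\cup\widetilde B})}{P(Z_{A'}|Z_{B^+})}.$$
Each term is a sum of differences $u_{j,d+a}-u_{j,d}$, with $a$ fixed and $d=g,g+1,\ldots$. Therefore,
$$\|P-Q\|_1=2\E(1-Q/P)^+\le2\E|\log(P/Q)|\le8\sum_{d\ge g}\bar\gamma(d)\le Cg^{-11}.$$
By the triangle inequality, the mean $\ell^1$ distance between $q_B$ and the $P$-law of $X_B$ given the other coordinates is at most $2\|P-Q\|_1$. Letting $A,A'$ grow proves~(\ref{eq:tv}) for $\mathcal A=\cO_B$. The general case follows by Jensen's inequality.

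Now factor $\PP(X_J=\cdot\,|\cG)$ by the chain rule, and replace the factors by the $\cG$-measurable distributions $q_{B_l}$ one at a time, starting from the last. The mean cost of the $l$th replacement is the left side of~(\ref{eq:tv}) with $\mathcal A=\cG\vee\sigma(X_{B_1},\ldots,X_{B_{l-1}})$. So $\PP(X_J=\cdot\,|\cG)$ is within $Ckg^{-11}$ of $\bigotimes_lq_{B_l}$ in mean $\ell^1$ distance. By~(\ref{eq:lip}) and~(\ref{eq:tv}), each $\Psi_t(q_{B_l})$ is within $Cg^{-11}$ of $\psi_{B_l}(t)$ in $L^1$. This gives~(\ref{eq:dec1}).

Finally, $|\Psi_t(q_{B_l})|\in[0,1]$ depends only on $Z_{\widetilde B_l}$. So the mean of the product of these variables is within $Ck\alpha(g)$ of the product of their means, and~(\ref{eq:dec2}) follows.
\end{proof}

Let $a_L(t)=\E|\psi_{[1,L]}(t)|$ and $\tau_L=\E v_{[1,L]}$. The pair is flat exactly when $\tau_L=0$ for all $L$. The next lemma shows that one positive value already forces linear growth.

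\begin{lemma}\label{l:linear}
If the pair is not flat, there are $L_1$ and $t_0\in(0,1]$ such that, for $L\ge L_1$ and $|t|\le t_0$,
$$\tau_L\ge cL,\qquad a_L(t)\le1-c\min(1,Lt^2).$$
\end{lemma}

\begin{proof}
If $J\subset B$, then $\cO_B\subset\cO_J$ and $\jmath_B-\jmath_J$ is $\cO_J$-measurable. Hence $\E|\psi_B|\le\E|\psi_J|$ and $\E\,\Var(\jmath_B|\cO_B)\ge\E\,\Var(\jmath_J|\cO_J)$. In particular, $a_L(t)$ is nonincreasing and $\tau_L$ is nondecreasing in $L$. Take for $J$ two intervals of length $L$ separated by $3g$ sites. Lemma~\ref{l:dec}, with $K=\mathbb Z$, gives
\begin{equation}\label{eq:rec}
a_{2L+3g}(t)\le a_L(t)^2+Cg^{-11},\qquad|t|\le1.
\end{equation}
By~(\ref{eq:mom}), (\ref{eq:taylor}) and the inequality $|e^{-x}-1+x|\le x^{3/2}$ for $x\ge0$,
\begin{equation}\label{eq:exp}
\big|1-a_L(t)-t^2\tau_L/2\big|\le C|t|^3L^{3/2}.
\end{equation}
Put $g=\lceil\sqrt L\rceil$, $L'=2L+3g$ and $t=L^{-2}$. Substituting~(\ref{eq:exp}) in~(\ref{eq:rec}),
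$$\tau_{L'}\ge2\tau_L-C\big(tL^{3/2}+t^2L^2+t^{-2}g^{-11}\big)\ge2\tau_L-CL^{-1/2}.$$

As the pair is not flat, there is $\tau>0$ with $\tau_L\ge\tau$ for all large $L$. Start from a large $L_1$ and set $L_{j+1}=L_j'$. Then
$$2^{-j}\tau_{L_{j+1}}\ge\tau-CL_1^{-1/2}\ge\tau/2.$$
Also $L_j\le C2^j$, because $L_{j+1}\le2L_j(1+3L_j^{-1/2})$ and $L_j\ge2^{j-1}$. By monotonicity, $\tau_L\ge cL$ for all $L\ge L_1$.

By~(\ref{eq:exp}), there is now $b\in(0,1)$ such that $a_L(t)\le1-cLt^2$ whenever $L\ge L_1$ and $Lt^2\le b$. Let $t_0=\sqrt{b/L_1}$. If $|t|\le t_0$ and $Lt^2>b$, monotonicity gives $a_L(t)\le a_{\lfloor b/t^2\rfloor}(t)\le1-cb/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Let $L=\lfloor n^{1/4}\rfloor$, $k=\lfloor n/(4L)\rfloor$, and $B_l=((4l-3)L,(4l-2)L]$ for $1\le l\le k$. Lemma~\ref{l:dec} applies with $g=L$ and $K=\{1,\ldots,n\}$, and its error term is $kL^{-11}=O(n^{-2})$. Put
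$$\Pi(t)=\prod_l\psi_{B_l}(t),\qquad U=-\log P(X_{K\setminus J}|Y_1^n),\qquad M=U+\sum_lm_{B_l},\qquad V=\sum_lv_{B_l}.$$
Let $\hat\mu_n$ be the characteristic function of $\mu_n$. Since $U$ is $\cG$-measurable and $\imath_n=U-\log P(X_J|\cG)$, Lemmas~\ref{l:dec} and~\ref{l:linear} give, for $|t|\le t_0$,
\begin{align}
\E\big|\hat\mu_n(t)-\E[e^{\ii tU}\Pi(t)|Y_1^n]\big|&\le Cn^{-2},\label{eq:f1}\\
\E|\Pi(t)|&\le e^{-c\min(k,nt^2)}+Cn^{-2}.\label{eq:f2}
\end{align}

\noindent\emph{The variance $V$ is rarely small.}
Take $t^2=A(\ln n)/n$, with the constant $A$ so large that~(\ref{eq:f2}) is $O(n^{-2})$, and put $c_1=1/(4A)$. If $t^2v_{B_l}\le1$ for all $l$ and $V<c_1n$, then~(\ref{eq:taylor}) gives $|\Pi(t)|\ge e^{-t^2V}\ge n^{-1/4}$. By Markov's inequality and~(\ref{eq:mom}),
\begin{equation}\label{eq:V}
\PP(V<c_1n)\le Cn^{-7/4}+Ck(t^2L)^{9/2}=O(n^{-7/4}).
\end{equation}

\noindent\emph{The Gaussian mixture.}
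Let $\varphi_v$ be the $N(0,v)$ density, put $\widetilde V=\max(V,c_1n)$, and define
$$G_n(x)=\sqrt n\;\E\big[\varphi_{\widetilde V}(x-M)\,\big|\,Y_1^n\big].$$
Since $\widetilde V\ge c_1n$, we have $0<G_n\le C$ and $|G_n'|\le C/\sqrt n$. The inequality $(1-\theta)(x-M)^2\le(x'-M)^2+(x-x')^2/\theta$ shows that, for $v\ge c_1n$,
$$\sqrt n\,\varphi_v(x'-M)\le C\big[\sqrt n\,\varphi_v(x-M)\big]^{1-\theta}\exp\Big(\frac{(x-x')^2}{2\theta c_1n}\Big).$$
Taking conditional expectations and using Jensen's inequality proves~(\ref{eq:harnack}), and hence~$(ii)$.

\medskip
\noindent\emph{The Fourier error.}
Let
$$\mathcal E_n=\int_{-t_0}^{t_0}\Big|\hat\mu_n(t)-\E\big[e^{\ii tM-t^2\widetilde V/2}\,\big|\,Y_1^n\big]\Big|\,dt,\qquad\Omega_n=\{\mathcal E_n\le n^{-1/2-1/30}\},$$
and $t_1=n^{-1/2}\ln n$. For $t_1<|t|\le t_0$, both $\E|\Pi(t)|$ and $e^{-t^2\widetilde V/2}$ are $O(n^{-2})$. For $|t|\le t_1$, (\ref{eq:taylor}) gives
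$$\big|e^{\ii tU}\Pi(t)-e^{\ii tM-t^2\widetilde V/2}\big|\le|t|^3\sum_l\Gamma_{B_l}+\mathbf 1_{\{V<c_1n\}}.$$
Together with~(\ref{eq:f1}) and~(\ref{eq:V}), this shows that $\mathcal E_n\le\mathcal E'+\mathcal E''$, where $\mathcal E'=t_1^4\,\E[\sum_l\Gamma_{B_l}|Y_1^n]$ and $\mathcal E''\ge0$ has mean $O(n^{-2})$. By~(\ref{eq:mom}),
$$\|\mathcal E'\|_3\le Ct_1^4kL^{3/2}\le Cn^{-7/8}(\ln n)^4.$$
Markov's inequality now gives
$$\PP(\Omega_n^c)\le Cn^{-41/40}(\ln n)^{12}+Cn^{-3/2+1/30}=O(n^{-1.02}).$$

\noindent\emph{Inversion.}
Let $w(u)=[\sin(t_0u/6)/(t_0u/6)]^6$. Choose $\lambda$ so large that $w_-(u)=(1-u^2/\lambda^2)w(u)$ has positive integral. Then choose $\delta\in(0,1]$ so small that $w_+(u)=2w(\delta u)\ge1$ on $[-\lambda,\lambda]$. We have $w_-\le\mathbf 1_{[-\lambda,\lambda]}\le w_+$. Both functions are continuous, satisfy $\int(1+|u|)|w_\pm(u)|\,du<\infty$, and have Fourier transforms supported in $[-t_0,t_0]$.

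The density $G_n/\sqrt n$ has characteristic function $\E[e^{\ii tM-t^2\widetilde V/2}|Y_1^n]$. By Fourier inversion and the Lipschitz bound on $G_n$, uniformly in $x$,
\begin{align*}
\sqrt n\int w_\pm(u-x)\,\mu_n(du)&=\int w_\pm(u-x)G_n(u)\,du+O(\sqrt n\,\mathcal E_n)\\
&=G_n(x)\int w_\pm(u)\,du+O\big(n^{-1/2}+\sqrt n\,\mathcal E_n\big).
\end{align*}
On $\Omega_n$ the error is $O(n^{-1/30})$, which proves~$(i)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Bre} L.~Breiman. \emph{Probability}. Addison-Wesley, 1968.

\bibitem{CKV} H.~Cai, S.R.~Kulkarni and S.~Verd\'u. An algorithm for universal lossless compression with side information. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

\bibitem{CEK} S.~Chen, M.~Effros and V.~Kostina. Lossless source coding in the point-to-point, multiple access, and random access scenarios. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem{Dav} Yu.A.~Davydov. Convergence of distributions generated by stationary stochastic processes. \emph{Theory Probab. Appl.}, 13, 1968.

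\bibitem{DT} R.L.~Dobrushin and B.~Tirozzi. The central limit theorem and the problem of equivalence of ensembles. \emph{Comm. Math. Phys.}, 54, 1977.

\bibitem{GK20} L.~Gavalakis and I.~Kontoyiannis. Sharp second-order pointwise asymptotics for lossless compression with side information. arXiv:2005.10823, 2020.

\bibitem{GK21} L.~Gavalakis and I.~Kontoyiannis. Fundamental limits of lossless data compression with side information. \emph{IEEE Trans. Inform. Theory}, 67, 2021. Numbering as in arXiv:1912.05734.

\bibitem{Gor} M.I.~Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR}, 188, 1969.

\bibitem{Hay} N.~Haydn. The almost sure invariance principle for beta-mixing measures. arXiv:1307.1794, 2013.

\bibitem{HS} C.C.~Heyde and D.J.~Scott. Invariance principles for the law of the iterated logarithm for martingales and processes with stationary increments. \emph{Ann. Probab.}, 1, 1973.

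\bibitem{JB} T.~Jacob and R.K.~Bansal. On the optimality of sliding window Lempel-Ziv algorithm with side information. In \emph{Proc. Int. Symp. Information Theory and Its Applications}, 2008.

\bibitem{K97} I.~Kontoyiannis. Second-order noiseless source coding theorems. \emph{IEEE Trans. Inform. Theory}, 43, 1997.

\bibitem{KV} I.~Kontoyiannis and S.~Verd\'u. Optimal lossless data compression: Non-asymptotics and asymptotics. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{MW} M.~Maxwell and M.~Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.}, 28, 2000.

\bibitem{PS} W.~Philipp and W.~Stout. \emph{Almost Sure Invariance Principles for Partial Sums of Weakly Dependent Random Variables}. Mem. Amer. Math. Soc. 161, 1975.

\bibitem{SW} D.~Slepian and J.K.~Wolf. Noiseless coding of correlated information sources. \emph{IEEE Trans. Inform. Theory}, 19, 1973.

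\bibitem{Str} V.~Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Trans. Third Prague Conf. Information Theory}, 1962.

\bibitem{SB} P.~Subrahmanya and T.~Berger. A sliding window Lempel-Ziv algorithm for differential layer encoding in progressive transmission. In \emph{Proc. IEEE Int. Symp. Information Theory}, 1995.

\bibitem{SV} W.~Szpankowski and S.~Verd\'u. Minimum expected length of fixed-to-variable lossless compression without prefix constraints. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

\bibitem{Wyn} A.J.~Wyner. More on recurrence and waiting times. \emph{Ann. Appl. Probab.}, 9, 1999.

\bibitem{ZW} O.~Zhao and M.~Woodroofe. Law of the iterated logarithm for stationary processes. \emph{Ann. Probab.}, 36, 2008.

\end{thebibliography}

\end{document}
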